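# Multiple-Instance Learning of Real-Valued Patterns in Any Dimension: Polynomial Time for Smooth Bags and Random Separated Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldman and Scott introduced multiple-instance learning with real-valued labels and gave algorithms that are exponential in the dimension. In high dimension the problem is as hard as learning DNF, just like its boolean counterpart. We show that the two problems part ways under two assumptions. First, the unknown distribution of bags has polynomially bounded Fisher information. Every distribution does so after an inverse-polynomial Gaussian perturbation, however its instances depend on one another. Second, the target is drawn independently of the bags from a prior that the learner can sample.

Under these assumptions we learn patterns of $k$ components, separated by a fixed relative gap, in time polynomial in the dimension, the bag size, $k$, a scale parameter and the inverse error. For ellipsoids the algorithm tolerates unbiased label noise and unknown Lipschitz membership functions whose slope is not too small. It handles maximum and average aggregation, and every ordered weighted average when $k=1$. With exact labels and maximum aggregation we also learn boxes and weighted $\ell_p$ balls with linearly decreasing membership. If local pseudorandom generators exist, the boolean problem remains hard in the same model. The main tool is a use of gradient descent in which the trials are simulated targets and the attributes are the labels of a fixed sample.

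**Keywords:** multiple-instance learning, real-valued labels, geometric patterns, smoothed analysis, gradient descent, average derivatives

## 1. Introduction

Dietterich et al. (1997) proposed the multiple-instance model in order to predict whether a molecule binds to a receptor. A molecule is presented as a *bag* of conformations, each a point of $\mathbb R^d$, and only the bag is labeled. Since binding strength is a quantity, Goldman and Scott (2000) defined a real-valued version. Each point has a degree of membership in a geometric pattern, and an aggregation operator turns these degrees into the label of the bag. Their algorithms are exponential in $d$, which, as they noted, excludes drug discovery, where $d$ is in the hundreds. They also asked about components of unknown size, about other norms, and about learning membership functions from an infinite family.

The obstacle in high dimension is dependence within a bag. Boolean boxes are efficiently learnable when the instances are independent and identically distributed (Auer et al., 1998; Blum and Kalai, 1998), but the conformations of one molecule are far from independent. For arbitrary bags the problem is as hard as learning DNF (Auer et al., 1998). Dooly et al. (2001) proved the same for real-valued labels, so such labels appeared to give no computational advantage.

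We show that they do give one, in a model with two assumptions. The bag distribution is *smooth*, as it is when arbitrary bags are slightly perturbed before being labeled. The target is *random*: it is drawn independently of the bags from a prior that the learner can sample. Neither the bag distribution nor the prior needs to have any particular form. We prove the following for patterns whose components have polynomially bounded scale and are separated by a fixed relative gap.

- Patterns of ellipsoids, with unknown membership functions of suitably bounded slope, are learnable from noisy labels in polynomial time. This holds for maximum and average aggregation, and for every ordered weighted average when there is one component (Theorem 3). A single target point that influences the labels is recovered (Theorem 2).
- Patterns of boxes or weighted $\ell_p$ balls with linearly decreasing membership are learnable in polynomial time from exact labels under maximum aggregation (Theorem 4).
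- Under a standard cryptographic assumption, polynomial time becomes impossible if the labels are made boolean or smoothness is dropped. It is also impossible if the minimum is used with two components or the boxes may overlap (Theorem 5).

To our knowledge these are the first algorithms for maximum aggregation that learn from randomly drawn bags of dependent instances in time polynomial in the dimension, the bag size and the inverse error together. We do not obtain a guarantee for every individual target, and our algorithms are not agnostic.

The method rests on the gradient of the label, which vanishes at every instance that is not responsible for the label. Averages of this gradient are close to weighted sums of the observed labels. The weights depend on the unknown distribution but not on the target, so they can be learned from simulated targets.

Section 2 defines the model, Section 3 illustrates the idea, and Section 4 discusses earlier work. Section 5 shows how to learn the weights and Section 6 gives the main algorithm. Section 7 treats other norms and proves the hardness results. Section 8 gives an on-line version without a prior and lists open questions.

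## 2. A Smoothed Real-Valued Multiple-Instance Model

A bag is $X=(x_1,\dots,x_m)$ with $x_j\in\mathbb R^d$ and $d\ge2$. We write $x^{(a)}$ for the $a$th coordinate of a point, $e_a$ for the $a$th basis vector, and $\|\cdot\|$ for the Euclidean or operator norm. Let $B\ge2$ be a scale parameter.

A *component* consists of three things:

- a center $c$ with $\|c\|\le B$;
- a norm $N$ with $\|u\|/B\le N(u)\le B\|u\|$;
- a Lipschitz *profile* $\psi:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$ and satisfies $t/B\le-\psi'(t)\le B$ for almost every $t\in(0,1)$.

Its membership function is $\psi(N(x-c))$. Its *support* is $S=\{x:N(x-c)<1\}$ and its *radius* is $r=\sup_{x\in S}\|x-c\|\in[1/B,B]$.

A component is *ellipsoidal* if $N(u)=\sqrt{u^TAu}$ for a positive definite matrix $A$. Any profile is then allowed, including linear and truncated Gaussian ones. A component is an *$\ell_p$ tent* if $\psi(t)=(1-t)_+$ and $N(u)=\|(u^{(a)}/w_a)_a\|_p$ for some half-widths $w_a$. The support of an $\ell_\infty$ tent is an axis-aligned box.

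A *pattern* has at most $k$ components, with membership functions $\mu_i$, and we put $\mu=\max_i\mu_i$. For $0<\beta\le1$ the pattern is *$\beta$-separated* if $\|x-c_i\|\ge(1+\beta)r_i$ whenever $x\in S_{i'}$ and $i'\ne i$. For Euclidean balls this is disjointness with a margin. For other shapes it is stronger, and for $k=1$ it is vacuous.

Let $\mu_{(1)}\ge\dots\ge\mu_{(m)}$ be the values $\mu(x_j)$ in sorted order. The *target* is

$$f(X)=\sum_{q=1}^m\omega_q\,\mu_{(q)},\qquad \omega_q\ge0,\quad\sum_q\omega_q=1 .$$

The maximum, the average and the minimum are special cases of this ordered weighted average. The label $y\in[0,1]$ of a bag satisfies $E[y\mid X]=f(X)$, and is *exact* if $y=f(X)$.

Labeled bags are drawn independently, with the bags coming from an unknown distribution $\mathcal D$ on $\mathbb R^{md}$. We call $\mathcal D$ *$I$-smooth* if it has a positive $C^1$ density $\rho$ with Fisher information $E\|\nabla\ln\rho(X)\|^2\le I$. For example, let $X=X_0+\sigma g$, where $X_0$ has any distribution and $g$ is an independent standard Gaussian. Then $\nabla\ln\rho(X)=-E[g\mid X]/\sigma$, so $I=md/\sigma^2$ suffices. We assume $I$-smoothness unless we say otherwise.

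The target is drawn from a prior $\pi$, independently of the bags. The learner may draw independent *practice targets* from $\pi$ and evaluate them and their gradients. It sees the actual target only through labeled bags. It *learns* if it outputs $h$ with

$$E_{\mathcal D}\big(h(X)-f(X)\big)^2\le\epsilon$$

with probability at least $1-\delta$ over the target, the examples and its own coins. One algorithm must do this for every $I$-smooth $\mathcal D$ and every prior on the class in question.

We count draws, evaluations and real arithmetic operations. Our convex programs need only be solved to inverse-polynomial accuracy. The learner is given $d,m,k,B,I,\beta,\epsilon,\delta$. Let $Z$ be the largest of $d,m,k,B,I,1/\epsilon,1/\delta$, and of $1/\gamma$ when a parameter $\gamma$ is given. We write $a\lesssim b$ if $a\le Z^Cb$ for an absolute constant $C$. The accuracy parameters $\eta$ and $\xi$ below are fixed last, as sufficiently small inverse powers of $Z$.

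Every target is $B^2$-Lipschitz. Let $\lambda_j(X)$ be the weight $\omega_q$ that the sorted order gives to $x_j$, with ties broken by index. The positive level sets of $\mu$ and the boundaries of the supports have measure zero. So almost surely the positive values $\mu(x_j)$ are distinct and the zero values are locally constant. The gradient of $f$ with respect to $x_j$ is therefore almost surely

$$\nabla_jf(X)=\lambda_j(X)\,\nabla\mu(x_j).\tag{1}$$

We denote its $a$th coordinate by $\partial_{j,a}f$. The *activity* of component $i$ is

$$\Gamma_i=E\sum_j\lambda_j\,1[x_j\in S_i].$$

## 3. Motivating Example

Suppose that a library of $n$ molecules is screened against a receptor. For illustration only, let the affinity be $f(X)=\max_j\langle c,x_j\rangle$ for an unknown vector $c$. Translating all conformations by $v$ adds $\langle c,v\rangle$ to the label, whichever conformation binds best. Hence $\sum_j\nabla_jf=c$. If each conformation includes a small independent Gaussian displacement $\sigma g_j$, integration by parts gives

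$$c=\frac1\sigma\,E\Big[f(X)\sum_jg_j\Big].$$

Each coordinate of $c$ is thus close to a weighted sum of the $n$ labels.

The learner cannot write these weights down. It does not see the displacements, and removing noise from an arbitrary high-dimensional distribution is out of reach. However, the weights belong to the library and are the same for every receptor. The learner can invent receptors, compute the labels they would give to the library, and fit weights that recover the invented receptors from their labels. Because a good weight vector of small norm exists, the fit carries over to a new receptor from the same prior. The fitted weights need not resemble the displacements.

## 4. Related Learning Models

The polynomial-time algorithms of Long and Tan (1998), Auer et al. (1998) and Blum and Kalai (1998) assume independent instances. Sabato and Tishby (2012) allow arbitrary bags, but their algorithm needs a single-instance learner that handles arbitrary one-sided errors. Goel and Klivans (2019) allow dependent instances when the instance-level concept is a sigmoid or a halfspace with a margin. Their halfspace bounds are exponential in the inverse margin.

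For real-valued labels, Dooly et al. (2002) and Zhang and Goldman (2001) study heuristics, and Levien (2026) analyzes EM-type iterations for independent Gaussian instances. Dooly et al. (2001) recover a target point with multiple-instance membership queries. We make no queries to the target. The model of Goldman and Scott (2000) is adversarial and agnostic, and they cut membership off at the faces of a box. Their guarantees and ours are therefore formally incomparable.

Our perturbation model is that of Spielman and Teng (2004), and learning a randomly drawn target goes back at least to Blum et al. (1993). Our noise model contains the p-concepts of Kearns and Schapire (1994). So what helps the learner is that the expected label varies gradually, even if each observed label is a single bit.

Estimating average derivatives through integration by parts is due to Stoker (1986). Janzamin et al. (2015) use it for learning, given access to the score functions of the input density. Hirshberg and Wager (2021) and Chernozhukov et al. (2021) avoid estimating the density by fitting the weights directly. We take from that work the idea that fitted weights need only compete with the unknown ideal ones. The minimax criterion of Hirshberg and Wager involves a supremum over all possible targets, which we do not know how to compute for bag labels. We replace it with an on-line fit to simulated targets. Regression on simulated parameters is also used in approximate Bayesian computation (Fearnhead and Prangle, 2012). Our contribution is to show that this replacement has polynomial cost for every smooth distribution, and that the resulting averages suffice for multiple-instance learning.

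## 5. Gradient Descent over Targets

Call a vector field $V:\mathbb R^{md}\to\mathbb R^{md}$ *$K$-bounded* if it is Lipschitz and satisfies $\|V\|\le K$ and $|\operatorname{div}V|\le K$ almost everywhere. The corresponding *gradient average* of $f$ is

$$G_V(f)=E\langle V(X),\nabla f(X)\rangle .$$

We use smoothness only through the following two facts.

LEMMA 1. *(a) Let $V$ be $K$-bounded and put $R=-\operatorname{div}V-\langle V,\nabla\ln\rho\rangle$. Then $ER^2\le K^2(1+\sqrt I)^2$, and $G_V(f)=E[fR]$ for every bounded Lipschitz $f$.*

*(b) If a measurable set $T\subseteq\mathbb R^d$ meets every line in some fixed direction in a set of length at most $\ell$, then $\Pr[x_j\in T]\le\ell\sqrt I$ for every $j$.*

Proof: By Cauchy–Schwarz, $\int\|\nabla\rho\|\le\sqrt I$. Hence $f\rho V$ and its first derivatives are integrable, and its divergence integrates to zero. This is the identity in (a). The bound on $ER^2$ is the triangle inequality in $L^2$.

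For (b), consider the lines in $\mathbb R^{md}$ along which only $x_j$ moves, in the given direction. On almost every such line $\rho$ is integrable, so its supremum on the line is at most the integral of $\|\nabla\rho\|$ along the line. Multiply by $\ell$ and integrate over the lines. □

Fix $V$ and draw $n$ bags $X^1,\dots,X^n$. Given functions $f_1,\dots,f_n$, define

$$\mathbf F_t=\big(f_t(X^1),\dots,f_t(X^n)\big),\qquad \tilde G_t=\frac1n\sum_{l=1}^n\langle V(X^l),\nabla f_t(X^l)\rangle .$$

We run gradient descent with $\mathbf F_t$ as the attribute vector of trial $t$ and $\tilde G_t$ as its label:

$$\mathbf w_1=0,\qquad \mathbf w_{t+1}=\mathbf w_t-\frac1n\big(\mathbf w_t\cdot\mathbf F_t-\tilde G_t\big)\mathbf F_t .\tag{2}$$

The potential argument in the next proof is the standard one of Cesa-Bianchi et al. (1996).

THEOREM 1. *Let $V$ be $K$-bounded, and let $f_1,\dots,f_n:\mathbb R^{md}\to[0,1]$ be $L$-Lipschitz and fixed before the bags are drawn. Given the bags, let $\mathbf y_t\in[0,1]^n$ have independent coordinates and mean $\mathbf F_t$. With $\Theta=K^2\big((1+\sqrt I)^2+L^2\big)$,*

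$$\frac1n\sum_{t=1}^nE\big(\mathbf w_t\cdot\mathbf y_t-G_V(f_t)\big)^2\le\frac{25\,\Theta}{n}.$$

Proof: We compare with $\mathbf u=(R(X^1),\dots,R(X^n))/n$, which satisfies $E\|\mathbf u\|^2\le\Theta/n$. By Lemma 1(a), both $\mathbf u\cdot\mathbf F_t$ and $\tilde G_t$ are averages of $n$ independent variables with mean $G_V(f_t)$. The variances of these two averages sum to at most $\Theta/n$. Hence $\Delta_t^*=\mathbf u\cdot\mathbf F_t-\tilde G_t$ has $E(\Delta_t^*)^2\le2\Theta/n$.

Let $\Delta_t=\mathbf w_t\cdot\mathbf F_t-\tilde G_t$. Since $\|\mathbf F_t\|^2\le n$,

$$\|\mathbf w_{t+1}-\mathbf u\|^2-\|\mathbf w_t-\mathbf u\|^2\le-\frac2n\Delta_t(\Delta_t-\Delta_t^*)+\frac{\Delta_t^2}n\le-\frac{\Delta_t^2}{2n}+\frac{2(\Delta_t^*)^2}n .$$

Summing and taking expectations gives

$$\frac1n\sum_tE\Delta_t^2\le\frac{10\Theta}n\qquad\text{and}\qquad E\|\mathbf w_t-\mathbf u\|^2\le\frac{5\Theta}n\ \text{ for all }t .$$

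In particular $E\|\mathbf w_t\|^2\le12\Theta/n$. Given the bags, $\mathbf w_t\cdot(\mathbf y_t-\mathbf F_t)$ has mean zero and variance at most $\|\mathbf w_t\|^2/4$. The $t$th expectation in the theorem is therefore at most $3\Theta/n+2E\Delta_t^2+2\Theta/n$. Averaging over $t$ completes the proof. □

COROLLARY 1. *Let $J$ vector fields, each $K$-bounded, be chosen independently of the target $f$. In time polynomial in $Z,K,J,1/\eta$, the learner can estimate all their gradient averages of $f$ to within $\eta$, with probability at least $1-\delta/4$. With exact labels it can do the same for functions of the form $\min\{\tau,(f-v)_+\}$ with given $\tau,v\in[0,1]$.*

Proof: Draw $n$ fresh labeled bags, with label vector $\mathbf y$, and a uniform $t\in\{1,\dots,n\}$. For each field, run (2) on $t-1$ practice targets and output $\mathbf w_t\cdot\mathbf y$. The practice targets followed by $f$ are distributed as the first $t$ terms of an independent sequence from $\pi$. By Theorem 1 the mean squared error is at most $25\Theta/n$. Take $n\ge100\,\Theta J/(\delta\eta^2)$ and apply Markov's inequality and a union bound. For the last claim, apply the same clipping to the labels and to the practice targets. □

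## 6. The Algorithm

The algorithm first builds test functions that each see only one component. It then recovers each component from gradient averages by linear programming. Finally it learns the profiles.

### 6.1. ISOLATING A COMPONENT

A *window* is a function $\chi:\mathbb R^d\to[0,1]$ that vanishes for $\|x\|\ge3B$ and has Lipschitz constant $\lesssim1/\beta$. It *$\eta$-isolates* component $i$ if

$$E\sum_j\big|\chi(x_j)-1[x_j\in S_i]\big|\;1[\mu(x_j)>0]\le\eta .$$

Let $\chi_0(x)=\min\{1,(3-\|x\|/B)_+\}$. This window equals 1 on every support, so it suffices by itself when $k=1$. In general we use random projection, as Arriaga and Vempala (2006) do for concepts with a margin.

LEMMA 2. *Let $0<\eta\le\gamma/2\le1/2$. From unlabeled bags one can generate $(Z/\eta)^{O(\beta^{-2}\log(2/\beta))}$ windows with the following property. For each $\beta$-separated target, with probability at least $1-\delta/4$, every component with $\Gamma_i\ge\gamma$ is $\eta$-isolated by one of them.*

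Proof: Put $b=\beta/10$ and $D=\lceil8b^{-2}\ln(16m/\eta)\rceil$. To generate one window, draw:

- a $D\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/D)$ entries;
- a uniformly chosen instance $z$ of a fresh bag;
- a uniform number $\varrho\in[1/B,2B]$;
- a uniform point $\zeta$ in the ball of radius $3\varrho$ about $\Pi z$.

Discard the attempt if $\|\Pi\|_F^2>8d$. Otherwise let $\chi(x)$ be $\chi_0(x)$ times the function of $\|\Pi x-\zeta\|$ that is 1 up to $(1+2b)\varrho$, is 0 from $(1+3b)\varrho$ on, and is linear in between.

Fix a component with $\Gamma_i\ge\gamma$. Call $x$ *good* if $\|\Pi(x-c_i)\|$ lies between $(1-b)\|x-c_i\|$ and $(1+b)\|x-c_i\|$. By the chi-square tail bound, a fixed $x$ fails to be good with probability at most $2e^{-Db^2/8}\le\eta/(8m)$. Two applications of Markov's inequality show that, with probability at least $3/4$, the matrix is kept and the expected number of instances per bag that are not good is at most $\eta$. Fix such a matrix.

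With probability at least $\gamma/(2m)$, the point $z$ is good and lies in $S_i$. With probability at least $b/(2B^2)$, we have $r_i\le\varrho\le(1+b)r_i$. When both happen, $\|\Pi z-\Pi c_i\|\le2\varrho$, so $\|\zeta-\Pi c_i\|\le b\varrho$ with probability $(b/3)^D$.

Suppose that all three events occur. A good $x\in S_i$ has $\|\Pi x-\zeta\|\le(1+2b)\varrho$, so $\chi(x)=1$. A good $x$ in another support has

$$\|\Pi x-\zeta\|\ge\Big(\frac{(1-b)(1+10b)}{1+b}-b\Big)\varrho\ge(1+5b)\varrho,$$

so $\chi(x)=0$. Thus $\chi$ $\eta$-isolates component $i$. One attempt succeeds with probability at least $p_0=\frac{3\gamma b}{16mB^2}(b/3)^D$, and $\lceil p_0^{-1}\ln(4k/\delta)\rceil$ attempts suffice. □

### 6.2. RECOVERING A COMPONENT

For a polynomial $M$ on $\mathbb R^d$ define

$$G_i(M,a)=E\sum_j1[x_j\in S_i]\,M(x_j)\,\partial_{j,a}f(X).$$

In an ellipsoidal component, $\nabla_jf$ is parallel to $A(x_j-c)$, whatever the profile and the aggregation operator are. Parallelism gives equations that are linear in $A$ and $Ac$. In the plane, Förstner and Gülch (1987) locate the centers of circular image features by the same principle.

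LEMMA 3. *Let component $i$ be ellipsoidal, with matrix $A$, center $c$ and $\Gamma_i\ge\gamma$. Suppose that $G_i(M,a)$ is known to within $\eta$ for all $a$ and all monomials $M$ of degree at most 3, where $\eta$ is a sufficiently small inverse power of $Z$. Then a linear program yields a positive definite $\hat A$ and a point $\hat c$ with*

$$\|\hat A-A/\operatorname{tr}A\|+\|\hat c-c\|\lesssim\sqrt\eta .$$

Proof: Write $\bar A=A/\operatorname{tr}A$ and $u(x)=A(x-c)$. For a symmetric matrix $\hat A$ and a vector $\hat b$, let $v(x)=\hat Ax+\hat b$ and $\Phi=u\wedge v$. Thus $\Phi_{aa'}=u_av_{a'}-u_{a'}v_a$ for $a<a'$, and $\|\Phi\|$ is the area of the parallelogram spanned by $u$ and $v$.

If $x_j\in S_i$ and $t=N_i(x_j-c)$, then (1) gives $\nabla_jf=-\kappa_ju(x_j)$, where $\kappa_j=-\lambda_j\psi_i'(t)/t\ge\lambda_j/B$. For each monomial $M$ of degree at most 2 and each $a<a'$, define the *residual*

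$$G_i(Mv_a,a')-G_i(Mv_{a'},a)=E\sum_j1[x_j\in S_i]\,\kappa_j\,M(x_j)\,\Phi_{aa'}(x_j).\tag{3}$$

The left side is linear in $(\hat A,\hat b)$, and its coefficients are known to within $O(\eta)$. We minimize the largest absolute value of an estimated residual, subject to

$$\operatorname{tr}\hat A=1,\qquad|\hat A_{aa'}|\le1,\qquad|\hat b^{(a)}|\le B\qquad\text{for all }a,a'.$$

The pair $(\bar A,-\bar Ac)$ is feasible and its true residuals are zero. So the true residuals of the minimizer have absolute value $\lesssim\eta$.

Each $\Phi_{aa'}$ has degree at most 2 and coefficients of size $\lesssim1$. Taking the linear combination of (3) that corresponds to $M=\Phi_{aa'}$, and summing over $a<a'$, we obtain

$$E\sum_j\lambda_j\,1[x_j\in S_i]\,\|\Phi(x_j)\|^2\lesssim\eta .$$

By Markov's inequality there is a $\theta\lesssim\sqrt\eta$ for which $T=\{x\in S_i:\|\Phi(x)\|\le\theta\}$ satisfies $E\sum_j\lambda_j1[x_j\in T]\ge\gamma/2$. Hence $\Pr[x_j\in T]\ge\gamma/(2m)$ for some $j$. By Lemma 1(b), in every direction some line meets $T$ in length at least $\ell=\gamma/(4m\sqrt I)$.

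We use the following fact twice. If a vector-valued polynomial in one variable has degree at most $q\in\{1,2\}$ and norm at most $\theta'$ on a set of length $\ell$, then its coefficient of degree $q$ has norm $O(\theta'/\ell^q)$. To see this, interpolate at $q+1$ points of the set that are at least $\ell/3$ apart.

Along a line with unit direction $e$, the quadratic coefficient of $\Phi$ is $Ae\wedge\hat Ae$. So $\|Ae\wedge\hat Ae\|\lesssim\sqrt\eta$ for all unit $e$. With $H=\hat AA^{-1}$, this gives $\|w\wedge Hw\|\lesssim\sqrt\eta$ for all unit $w$. The choices $w=e_a$ bound the off-diagonal entries of $H$. The choices $w=(e_a+e_{a'})/\sqrt2$ then bound the differences between its diagonal entries. Therefore $\|\hat A-H_{11}A\|\lesssim\sqrt\eta$, and comparing traces gives $\|\hat A-\bar A\|\lesssim\sqrt\eta$.

For the center, put $g=\hat Ac+\hat b$. Then

$$v(x)=u(x)/\operatorname{tr}A+(\hat A-\bar A)(x-c)+g,$$

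so $\|u(x)\wedge g\|\lesssim\sqrt\eta$ on $T$. Since $d\ge2$, there is a unit $e$ with $Ae\perp g$. In direction $e$, the affine function $u\wedge g$ has a slope of norm $\|Ae\|\,\|g\|\ge\|g\|/B^2$. Hence $\|g\|\lesssim\sqrt\eta$.

All eigenvalues of $\bar A$ are at least $1/(dB^4)$, so for small $\eta$ those of $\hat A$ are at least half of that. The point $\hat c=-\hat A^{-1}\hat b=c-\hat A^{-1}g$ is as required. □

THEOREM 2. *Let the bags be $I$-smooth, and let the target be drawn from any samplable prior on $\beta$-separated ellipsoidal patterns with ordered weighted aggregation. Given $\gamma\in(0,1]$, in time $Z^{O(\beta^{-2}\log(2/\beta))}$ one can output a list of pairs $(\hat A,\hat c)$ with the following property. With probability at least $1-\delta/2$, every component with $\Gamma_i\ge\gamma$ has a pair with*

$$\|\hat A-A_i/\operatorname{tr}A_i\|+\|\hat c-c_i\|\le\epsilon .$$

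*For $k=1$ the time is $Z^{O(1)}$ and the list has at most one pair.*

Proof: Generate windows by Lemma 2, or use $\chi_0$ alone if $k=1$. For each window $\chi$, monomial $M$ of degree at most 3 and coordinate $a$, consider the field

$$V(X)=\big(\chi(x_j)M(x_j)e_a\big)_{j\le m}.$$

It is $K$-bounded with $K\lesssim1/\beta$. Estimate all these gradient averages to within $\eta$ by Corollary 1. If $\chi$ $\eta$-isolates component $i$, then $|G_V(f)-G_i(M,a)|\lesssim\eta$, because $\nabla_jf=0$ almost surely when $\mu(x_j)=0$. Run the procedure of Lemma 3 for every window and keep the outputs with $\hat A$ positive definite. A sufficiently small inverse power of $Z$ for $\eta$ gives the stated accuracy. □

### 6.3. BUILDING THE HYPOTHESIS

The list may contain spurious pairs, and the profiles are still unknown. We deal with both at once.

THEOREM 3. *From $I$-smooth bags with noisy labels, and under any samplable prior, $\beta$-separated ellipsoidal patterns are learnable in time $Z^{O(\beta^{-2}\log(2/\beta))}$ under (i) maximum aggregation and (ii) average aggregation. Moreover, (iii) a single ellipsoidal component under an unknown ordered weighted average is learnable in time $Z^{O(1)}$.*

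Proof: Put $\gamma=\epsilon/(8k)$ and $\tau=\epsilon/16$, and call a component *active* if $\Gamma_i\ge\gamma$. Let $\mu'$ and $f'$ result from deleting the other components. In each of the three cases,

$$0\le f-f'\le\sum_{i\text{ inactive}}\sum_j\lambda_j1[x_j\in S_i],$$

so $E(f-f')\le k\gamma$.

Apply Theorem 2 with accuracy $\xi$. For each listed pair let $\hat N(x)=\big((x-\hat c)^T\hat A(x-\hat c)\big)^{1/2}$. Let $\mathcal E$ consist of the empty set and all ellipsoids $\{\hat N\le\varrho\}$, where $\varrho$ is a multiple of $\xi$ in $[0,2B]$. For a pair that approximates component $i$,

$$\big|\sqrt{\operatorname{tr}A_i}\,\hat N(x)-N_i(x-c_i)\big|\lesssim\xi\,\big(1+N_i(x-c_i)\big).$$

For integers $l\ge1$, the nonempty sets $\{\mu_i\ge l\tau\}$ are $N_i$-balls about $c_i$ of radius below 1. Consecutive radii differ by at least $\tau/B$. Hence, for small $\xi$, every active $i$ and every $l\ge1$ have a set $O_{i,l}\in\mathcal E$ with

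$$\{\mu_i\ge(l+1)\tau\}\subseteq O_{i,l}\subseteq\{\mu_i\ge l\tau\}.$$

These sets are nested in $l$ and disjoint for different $i$. The function $\tilde\mu=\tau\sum_{i,l}1_{O_{i,l}}$ satisfies $\mu'-2\tau\le\tilde\mu\le\mu'$. Let $\tilde f$ be the label obtained by aggregating $\tilde\mu$. Then

$$0\le\tilde f\le f,\qquad E(f-\tilde f)\le2\tau+k\gamma=\epsilon/4 .\tag{4}$$

All expectations below are estimated from fresh labeled bags. By Hoeffding's inequality, polynomially many bags give the stated accuracies with total failure probability at most $\delta/2$.

*Cases (ii) and (iii).* For $O\in\mathcal E$ and $1\le q\le m$, let $\phi_{O,q}(X)$ indicate that at least $q$ instances lie in $O$. Let $J$ be the number of these attributes. In both cases

$$\tilde f=\sum_{i,l,q}\tau\,\omega_q\,\phi_{O_{i,l},q}.$$

In (ii) this is a count of the instances in each $O_{i,l}$, and in (iii) it follows from nesting. So $\tilde f$ is a combination of the attributes with coefficients in $[0,1]$.

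Estimate all $E[\phi\phi']$ and $E[\phi y]$ to within $\epsilon/(12J^2)$ from one sample. This determines $Eh^2-2E[hy]=E(h-f)^2-Ef^2$ to within $\epsilon/4$ for every combination $h$ with coefficients in $[0,1]$. Minimizing the estimate is a convex program. By (4), its solution has $E(h-f)^2\le3\epsilon/4$.

*Case (i).* We use a noise-tolerant form of Valiant's (1984) elimination algorithm. The attributes are the zero function and the functions $l\tau\,\phi_{O,1}$ with $O\in\mathcal E$ and $0<l\tau\le1$. Let $J$ be their number. Then $\tilde f$ is a maximum of attributes, each of which is at most $f$ everywhere.

Start with all attributes, and let $h$ be the maximum of those that remain. For a remaining attribute $g$, let $R_g$ be the set of bags on which $g$ is the first attribute to attain $h$. Estimate each $E[(g-y)1_{R_g}]$ to within $\epsilon/(8J)$. If some estimate exceeds $\epsilon/(8J)$, delete that attribute and repeat. Otherwise output $h$.

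There are at most $J$ rounds. An attribute that is at most $f$ everywhere is never deleted, so $h\ge\tilde f$. At termination

$$E(h-f)=\sum_gE[(g-y)1_{R_g}]\le\epsilon/4 .$$

By (4),

$$E(h-f)^2\le E|h-f|=E(h-f)+2E(f-h)_+\le3\epsilon/4 .\qquad\square$$

## 7. Other Norms and Aggregation Operators

### 7.1. BOXES AND OTHER TENTS

Goldman and Scott (2000) work out the 1-norm and suggest the 2-norm and the $\infty$-norm. Under maximum aggregation with exact labels we can handle every $\ell_p$ norm, because gradient averages let us test an equation at the hidden instance that determines the label. In this subsection the constant in $\lesssim$ may depend on $p$.

THEOREM 4. *Fix $p\in[1,\infty]$ and $\beta$. From $I$-smooth bags with exact labels, and under any samplable prior, $\beta$-separated patterns of $\ell_p$ tents with maximum aggregation are learnable in time polynomial in $Z$.*

Proof: Put $s=1-f(X)$. Let $x^*$ be the instance with $\lambda_j=1$, and let $W_i$ be the event $x^*\in S_i$, so that $\Pr[W_i]=\Gamma_i$. We always have $s\le N_i(x_j-c_i)$ for all $i$ and $j$. On $W_i$ we have $s=N_i(x^*-c_i)$.

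Let $\gamma=\epsilon/(k+2)$ and generate $J$ windows by Lemma 2. For each window we construct a function $\hat N:\mathbb R^d\to[0,\infty]$, always set to $\infty$ for $\|x\|>2B$. Call it

- *safe* if $\Pr[\exists j:\hat N(x_j)<s-\gamma]\le\gamma/J$;
- *tight for $i$* if $\Pr[W_i\text{ and }\hat N(x^*)>s+\gamma]\le\gamma$.

We will retain only safe functions, among them a tight one for every $i$ with $\Gamma_i\ge\gamma$. Then

$$h(X)=\Big(1-\min_{\hat N,\,j}\hat N(x_j)\Big)_+$$

is within $\gamma$ of $f$ except with probability $(k+1)\gamma$, so its squared error is at most $\epsilon$.

*The tests.* Let $\phi(x,s)$ have size and Lipschitz constant $\lesssim1$ for $\|x\|\le3B$ and $s\in[0,1]$. For each monomial $M$ of degree at most 1 and each $a$, consider

$$E\sum_j\chi(x_j)\,M(x_j)\,\phi(x_j,s)\,\partial_{j,a}f .\tag{5}$$

To estimate this, write $f=\sum_{0\le l<1/\tau}f_l$ with $f_l=\min\{\tau,(f-l\tau)_+\}$. The gradient of $f_l$ vanishes unless $s$ is within $\tau$ of $1-l\tau$. So replacing $s$ by $1-l\tau$ in the term for $f_l$, for every $l$, changes (5) by $\lesssim\tau$. What remains is a sum of gradient averages of the $f_l$. By Corollary 1, we can estimate (5) to within $\eta$ for all windows and any polynomial-size list of functions $\phi$.

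Let $|\phi|_\chi$ be the largest absolute value of these estimates over $M$ and $a$. If $\chi$ $\eta$-isolates component $i$, then by (1) each estimate differs by $\lesssim\eta$ from

$$-E\big[1_{W_i}\,M(x^*)\,\phi(x^*,s)\,\partial_aN_i(x^*-c_i)\big].$$

This gives the first inequality below. Euler's identity $\langle u,\nabla N_i(u)\rangle=N_i(u)$, applied at $u=x^*-c_i$, gives the second:

$$|\phi|_\chi\lesssim\eta+E\big[1_{W_i}|\phi(x^*,s)|\big],\tag{6}$$

$$\big|E[1_{W_i}\,s\,\phi(x^*,s)]\big|\lesssim\eta+|\phi|_\chi .\tag{7}$$

If $s\le\nu<1$, then some instance is within distance $B\nu$ of a center. So $\Pr[s\le\nu]\lesssim\nu$ by Lemma 1(b). Taking $\nu=\sqrt\xi$, we find that for any random variable $Y\ge0$ and any $\theta\in(0,1]$,

$$E[1_{W_i}\,sY]\lesssim\xi\quad\text{implies}\quad\Pr[W_i\text{ and }Y>\theta]\lesssim\sqrt\xi/\theta .\tag{8}$$

Let $\mathcal G$ be a grid of mesh $\xi$ in $[-B,B]$.

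*Finite $p$.* Take $\eta=\xi$. Consider the functions

$$q(x)=\sum_{a}\sum_{t\in\mathcal G}\alpha_{a,t}\,|x^{(a)}-t|^p,\qquad\alpha_{a,t}\ge0,\quad\sum_{a,t}\alpha_{a,t}\le dB^p .$$

Rounding $c_i$ to the grid gives such a function $q_i$ that is within a known $\xi_1\lesssim\xi$ of $N_i(x-c_i)^p$ for $\|x\|\le3B$. Put $\phi_q=q(x)-s^p$. We estimate (5) for $s^p$ and for each $|x^{(a)}-t|^p$, and extend the estimates linearly. Then (6) and (7) hold for every $\phi_q$.

For each window, minimize $|\phi_q|_\chi$ subject to $q(x_j)\ge s^p-\xi_1$ for every instance with $\|x_j\|\le2B$ in a fresh labeled sample. This is a linear program. If it is feasible, retain $\hat N=q^{1/p}$.

For each position $j$, the sets of bags that violate the constraint have polynomial VC-dimension, since the constraint is linear in $\alpha$. In a class of VC-dimension $v$, with probability $1-\delta'$, every set that misses a sample of size $O((v\log(1/\theta)+\log(1/\delta'))/\theta)$ has probability at most $\theta$ (Blumer et al., 1989). So a polynomial sample ensures that every feasible $q$ violates the constraint on a new bag with probability at most $\xi/J$. For small $\xi$ we have $\xi_1\le\gamma^p$, and every retained function is safe.

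Suppose that $\chi$ $\eta$-isolates component $i$. Then $q_i$ is feasible and $|\phi_{q_i}|_\chi\lesssim\xi$ by (6). By (7), the minimizer satisfies $E[1_{W_i}s\,\phi_q(x^*,s)]\lesssim\xi$. On $W_i$ the negative part of $\phi_q(x^*,s)$ is at most 1, and it exceeds $\xi_1$ with probability at most $\xi$. Hence $E[1_{W_i}s\,\phi_q(x^*,s)_+]\lesssim\xi$. Since $\hat N(x^*)>s+\gamma$ forces $\phi_q(x^*,s)>\gamma^p$, tightness follows from (8).

*Infinite $p$.* Take $\eta=\xi^3$. Consider the $\lesssim\xi^{-2}$ functions $q(x)=\alpha|x^{(a)}-t|$ with $\alpha,t\in\mathcal G$ and $\alpha\ge0$. Each of the $d$ terms whose maximum is $N_i(x-c_i)$ is within a known $\xi_1\lesssim\xi$ of one of them for $\|x\|\le3B$. Put $\phi_q=(q(x)-s-\xi_1)_+$.

For these $d$ functions, $\phi_q(x^*,s)=0$ on $W_i$. So if $\chi$ $\eta$-isolates component $i$, then (6) gives $|\phi_q|_\chi\le\eta_1$ for a known $\eta_1\lesssim\eta$. For each window, let $\hat N$ be the maximum of zero and all $q$ with $|\phi_q|_\chi\le\eta_1$. Retain it if $\hat N(x_j)\ge s-\gamma$ throughout a fresh labeled sample. A polynomial sample ensures that every retained function is safe.

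If $\chi$ $\eta$-isolates component $i$, then $\hat N(x)\ge N_i(x-c_i)-\xi_1$ everywhere, so $\hat N$ is retained once $\xi_1\le\gamma/2$. Summing (7) over the functions in the maximum gives

$$E\big[1_{W_i}\,s\,(\hat N(x^*)-s-\xi_1)_+\big]\lesssim\xi^{-2}\eta=\xi .$$

Tightness again follows from (8).

In both cases the windows, the estimates and the fresh sample each fail with probability at most $\delta/4$. □

### 7.2. BOOLEAN LABELS, THE MINIMUM, AND OTHER LIMITS

We use the following assumption about the generator of Goldreich (2000), in the form given by Daniely and Vardi (2021). The reduction follows their method, and part (d) adapts their encoding for DNF.

ASSUMPTION. *For every constant $\alpha>1$ there are a constant $r$ and a predicate $P:\{\pm1\}^r\to\{0,1\}$ with the following property. Draw $z\in\{\pm1\}^n$ uniformly, and draw $n^\alpha$ independent uniform tuples $Q=(i_1,\dots,i_r)$ of distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(z_Q)$ from uniform bits with advantage greater than $1/3$.*

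Here learners are ordinary algorithms that receive numbers to polynomial precision.

THEOREM 5. *Under the Assumption, none of the following is learnable in time polynomial in $Z$, even with noise-free labels and an efficiently samplable prior:*

*(a) one $\ell_2$ tent under maximum aggregation, when the bags need not be smooth;*

*(b) the boolean concept $1[f(X)>0]$, labeled by its own values, for one $\ell_2$ tent under maximum aggregation and smooth bags;*

*(c) two 1-separated $\ell_2$ tents under minimum aggregation and smooth bags;*

*(d) patterns of $\ell_\infty$ tents that need not be separated, under maximum aggregation and smooth bags.*

Proof: The predicate is necessarily nonconstant, with $r\ge2$. In each case we map $z$ to a target and $Q$ to a random bag. Except with exponentially small probability, the label will be $\theta(X)P(z_Q)$ or, in case (c), $\theta(X)(1-P(z_Q))$. Here $\theta(X)\ge1/(8n)$ can be computed without $z$.

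In (b), (c) and (d) we add Gaussian noise with $\sigma=n^{-2}$. Except with exponentially small probability, this moves every instance by at most $1/n$. Below, $b$ ranges over $P^{-1}(1)$, $\Delta$ is the Hamming distance from $b$ to $z_Q$, and $n$ is large.

(a) Use the Euclidean tent with center $(z,0)\in\mathbb R^{n+1}$ and radius $\sqrt n$. The bag consists of the points $\sum_lb_le_{i_l}+\sqrt{r-2}\,e_{n+1}$. Their squared distances to the center are $n-2+4\Delta$. The label is therefore $(1-\sqrt{1-2/n})\,P(z_Q)$.

(b) Perturb the bags of (a). No instance crosses the boundary of the support, so the boolean label is $P(z_Q)$.

(c) Use tents of radius $\varrho=\sqrt{n+3r-2}$ with centers $(z,0)$ and $5\varrho\,e_{n+1}$. The bag contains the points $-\sum_lb_le_{i_l}$, whose squared distances to the first center are $\varrho^2+2-4\Delta$. After perturbation, such a point has membership 0 if $b=z_Q$ and at least $1/(2n)$ otherwise. Add one fixed point with membership $1/(4n)$ in the second tent. Its membership $\theta(X)$ after perturbation lies in $[1/(8n),1/(2n)]$. The minimum is $\theta(X)(1-P(z_Q))$.

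(d) Index the coordinates by 0 and by the pairs $(l,i)$ with $l\le r$ and $i\le n$. The bag is the single point $x=\frac12e_0+\sum_le_{(l,i_l)}$. For each $b$ take a box centered at the origin. Its half-width is 1 in coordinate 0. In coordinate $(l,i)$ it is 4 if $z_i=b_l$ and $1/2$ otherwise. The perturbed point has membership $1-x^{(0)}$ in this box if $b=z_Q$, and 0 otherwise. So $\theta(X)=1-x^{(0)}$.

Set $\epsilon=n^{-3}$ and $\delta=1/10$. In every case $Z\le C_rn^{C}$ with $C$ independent of $r$. Given a polynomial-time learner, we can therefore choose $\alpha$ so that, whatever $r$ is, the learner uses at most $n^\alpha-n$ examples for large $n$.

Build the examples from the challenge tuples and bits, and build the practice targets from fresh strings $z'$. Predict the last $n$ bits by comparing $h(X)$ with $\theta(X)/2$, and accept if at least three quarters of the predictions are right. If the bits are $P(z_Q)$, then with probability $9/10-o(1)$ the predictor has error $O(n^2\epsilon)=o(1)$, so we accept with probability $9/10-o(1)$. If the bits are uniform, we accept with probability $o(1)$. This contradicts the Assumption. □

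## 8. Other Results and Future Directions

The prior enters our proofs only in Corollary 1, whereas Theorem 1 holds for every sequence of targets. This yields an on-line version of Theorems 3 and 4 without a prior. Let $n$ be the polynomial sample size used in Corollary 1, and let an adversary fix any $n$ targets from the class before a library of $n$ bags is drawn. In trial $t$ the learner receives the labels that the $t$th target gives to the library, along with polynomially many fresh labeled bags. It outputs a hypothesis, is then shown the target, and applies update (2). By Theorem 1, the estimates fail in an expected fraction of at most $\delta/4$ of the trials. All other failure bounds hold for each target separately. So the expected number of trials whose hypothesis has squared error above $\epsilon$ is at most $\delta n$.

The learner also does not need the exact prior. If the target comes from a distribution $\pi'\le C\pi$ while the practice targets come from $\pi$, the failure probability is at most $C\delta$. A polynomial factor $C$ can be absorbed into $\delta$.

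Several questions remain. Theorem 5 shows that smoothness and graded labels are needed, but it does not address whether access to the prior is needed. It rules out overlapping boxes, but leaves open polynomially many overlapping Euclidean balls, and also a running time polynomial in $1/\beta$. We have not extended Theorem 4 to noisy labels or unknown profiles. Finally, our polynomials have large degree. Since update (2) is simple and can be run on a compound library before any assay, it would be useful to know how many bags it needs in practice.
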